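\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\NC}{\texttt{NashConv}}
\newcommand{\NR}{\texttt{NashRegret}}
\newcommand{\Proj}{\texttt{Proj}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}

\title{Nash Regret Lower Bounds for\\ Strongly Monotone Large Population Games}
\author{Claude}
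\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity makes it possible to learn approximate Nash equilibria of $N$-player Markov games online. For Lipschitz, strongly Lasry-Lions monotone rewards and decoupled dynamics, the \texttt{MF-OML} algorithm of Hu and Zhang has Nash regret $\tilde O(M^{3/4}+M/\sqrt N)$ over $M$ episodes. We determine how far this can be improved while the dependence on the number of states $S$ stays polynomial. If strong monotonicity is required only on reachable mean-field flows, every learner has worst-case regret $\Omega(M/\sqrt N)$. If it is required on all flows, and the agents start from fixed and possibly different states, every learner has worst-case regret $\Omega(M/N)$. Both bounds hold for large $S$, $N\ge16S^2$ and $M\le 2^{cS}$, with horizon two and two actions. The mean-field limit of the hard instances is a linear congestion game solved by the uniform policy. Under the second assumption, accuracy $1/(\mathrm{poly}(S)N)$ is also PPAD-hard, already with two distinct initial states. Conversely, \texttt{MF-OML} with a suitable step-size and geometric batches has regret $\tilde O(\sqrt M+M/\sqrt N)$ and $\tilde O(\sqrt M+M/N)$ in the two cases, up to factors polynomial in the model parameters, including the inverse of the smallest exploration probability. These exponents are optimal among learners that observe one trajectory per episode.
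\end{abstract}

{\small\textbf{Key words.} mean-field games, $N$-player games, Nash regret, lower bounds, query complexity, PPAD}

\section{Introduction}
Nash equilibria of games with many players are hard to find. Mean-field games (MFGs) \cite{HMC,LL} address this for symmetric games by replacing the population with its limiting distribution. When the rewards are monotone in the sense of Lasry and Lions and the agents move independently, the limit is a monotone variational inequality. It can be solved efficiently, and its solution is an $O(1/\sqrt N)$-equilibrium of the $N$-player game.

\paragraph{Online learning in monotone games.}
Hu and Zhang \cite{HZ} turned this into an online algorithm, \texttt{MF-OML}, which interacts only with the unknown $N$-player game. Over $M$ episodes its Nash regret is $\tilde O(M^{3/4}+M/\sqrt N)$ for strongly monotone rewards and $\tilde O(M^{11/12}+M/N^{1/6})$ for monotone rewards. The terms linear in $M$ come from the mean-field approximation. A learner is not obliged to use that approximation, so it is not clear whether these terms belong to the problem or to the method.

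Two features of the model in \cite{HZ} turn out to decide the question. First, Hu and Zhang remark that monotonicity is needed only on \emph{reachable} flows, those induced by some policy. Second, their agents start from an arbitrary \emph{fixed} profile of states, whereas much of the literature samples initial states independently. Neither feature affects the MFG.

\paragraph{Our work and contributions.}
For Lipschitz, strongly monotone rewards our results are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Strong monotonicity & Upper bound of \cite{HZ} & Our lower bound & Our upper bound\\
\midrule
on reachable flows & $M^{3/4}+M/\sqrt N$ & $\sqrt M+M/\sqrt N$ & $\sqrt M+M/\sqrt N$\\
on all flows & $M^{3/4}+M/\sqrt N$ & $\sqrt M+M/N$ & $\sqrt M+M/N$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds hide absolute constants and need $S$ large, $N\ge 16S^2$ and $M\le2^{cS}$. Their linear terms hold for every learner. Their $\sqrt M$ terms hold for learners that, like \texttt{MF-OML}, use one trajectory per episode. All upper bounds hide logarithms and polynomials in the model parameters, including the exploration constant $1/p_{\min}$ of Section \ref{sec:setup}.
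\begin{itemize}
\item Under reachable monotonicity, the term $M/\sqrt N$ cannot be improved by any method with polynomial dependence on $S$ (Theorem \ref{thm:reach}).
\item Under global strong monotonicity, the term $M/N$ is unavoidable even for arbitrarily small Lipschitz perturbations of the reward $-L(s,a)$ (Theorem \ref{thm:global}). With a known model and two distinct initial states, accuracy $1/(\mathrm{poly}(S)N)$ is PPAD-hard (Theorem \ref{thm:ppad}). The fixed initial profile is what makes these instances hard: if the initial states are instead sampled independently, the uniform policy is an exact Nash equilibrium (Remark \ref{rem:iid}).
\item \texttt{MF-OML} itself attains both rates after a change of parameters (Theorem \ref{thm:upper}).
\end{itemize}
The lower bounds also apply to the larger classes of merely monotone games. We do not prove matching upper bounds for those classes.

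\paragraph{Technical challenges and novelties.}
The main difficulty is the global case. Strong monotonicity essentially determines the mean flow, which leaves no room in it for a hard problem. Nor can a few agents carry the hard problem, because the equilibrium gap is averaged over all agents. We place the problem in the \emph{covariance} of the empirical distribution. Agents of two origins meet at a common state, where the reward cannot tell them apart. If the two origins favor different actions, the fluctuation of the action counts is correlated with the fluctuation of the arrival counts, and the reward can measure this correlation. Each agent also shifts the arrival counts by one unit, in a direction given by its origin. This lets the reward steer the two origins differently, with incentives of order $1/N$. Together the two effects implement an arbitrary fixed-point problem.

\paragraph{Other related works.}
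Algorithms for monotone MFGs in the infinite-population limit include \cite{IAA,ABS}; the latter assumes monotonicity on reachable flows. Yardim, Cayci and He \cite{YCH} give upper bounds for $N$ independent learners in monotone stage games. The closest lower bounds are those of Yardim, Goldman and He \cite{YGH}. They bound from below the $N$-player error of mean-field equilibria, and prove PPAD-completeness for MFGs without monotonicity. Our bounds concern all strategy profiles, symmetric or not, in games whose limit is trivial. We know of no earlier Nash regret lower bound for either class in the table.

Reducing Brouwer's problem to equilibrium computation is a standard strategy. We use the hard maps of Rubinstein \cite{R16}, which build on \cite{HPV,Bab}, and his theorem on polymatrix games \cite{R15}. Query lower bounds for games of small individual influence, without monotonicity, appear in \cite{GK}.

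\paragraph{Outline.}
Section \ref{sec:setup} sets up the model. Sections \ref{sec:reach} and \ref{sec:global} prove the lower bounds in $N$. Section \ref{sec:upper} gives the matching analysis of \texttt{MF-OML}, and Section \ref{sec:proofs} contains the remaining proofs.

\section{$N$-player games and Nash regret}\label{sec:setup}

\paragraph{Problem setup.}
We use the model of \cite{HZ}. There are $S$ states, $A$ actions and times $t=0,\dots,T-1$. Agent $i\in[N]$ starts at a deterministic state $s_0^i$, draws $a_t^i\sim\pi_t^i(\cdot|s_t^i)$, and moves according to $P_t(\cdot|s_t^i,a_t^i)$, independently of the other agents. It receives a reward with conditional mean $R_t(s_t^i,a_t^i,L_t^N)$, where $L_t^N$ is the empirical distribution of the $N$ state-action pairs. Let $V^i(\bpi)$ be its expected total reward under the profile $\bpi=(\pi^1,\dots,\pi^N)$, and let
\[
\NC(\bpi)=\frac1N\sum_{i}\Big(\max_{\pi'}V^i(\pi',\bpi^{-i})-V^i(\bpi)\Big).
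\]

\paragraph{Mean-field flows and assumptions.}
A \emph{flow} $L=(L_t)_t\in\mathbb R^{SAT}$ is a sequence of state-action distributions. We write $L_t(s)=\sum_aL_t(s,a)$ and $R(L)=(R_t(s,a,L_t))_{t,s,a}$. Let $\mu_0$ be the empirical distribution of the initial states, and let $L^\pi$ be the flow of one agent that starts from $\mu_0$ and follows $\pi$. The \emph{reachable} flows $L^\pi$ form the polytope of occupation measures $\K=\K(P)$. For a flow $x$, let $\pi_x$ be any policy with $\pi_{x,t}(a|s)x_t(s)=x_t(s,a)$. If $x\in\K$, then $L^{\pi_x}=x$. Let $p_{\min}$ be the smallest nonzero entry of the flow of the uniform policy.

\begin{assumption}\label{as:lip}
Rewards are bounded by $R_{\max}$ in absolute value, and $|R_t(s,a,L_t)-R_t(s,a,L_t')|\le C_R\|L_t-L'_t\|_1$.
\end{assumption}
\begin{assumption}\label{as:mon}
For some $\lambda>0$, the inequality $\langle R(L)-R(L'),L-L'\rangle\le-\lambda\|L-L'\|_2^2$ holds either
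\emph{(R)} for all reachable flows $L,L'$, or \emph{(G)} for all flows $L,L'$.
\end{assumption}

\paragraph{Nash regret.}
A \emph{learner} knows the initial states and chooses the profile $\bpi^m$ of episode $m$ from past observations and its own randomness. It may observe the states, actions and rewards of all agents, and its computation is unrestricted. A \emph{single-trajectory learner} observes in each episode only one agent, chosen beforehand. The regret is $\NR(M)=\sum_{m=1}^{M}\NC(\bpi^m)$.

\paragraph{The form of the hard instances.}
All our examples perturb the same congestion reward.
\begin{definition}[Crowd game]
A \emph{crowd game} has $T=2$, actions $\{-1,+1\}$, transitions that do not depend on the action, and mean rewards
\[
R_0(s,a,L)=-L(s,a),\qquad R_1(s,a,L)=-L(s,a)+a\,\phi_s(L).
\]
Here $|\phi_s|\le1$, and $\phi_s=0$ outside a set $\V$ of \emph{decision states}. The game is \emph{$\rho$-perturbed} if $L\mapsto(a\phi_s(L))_{s,a}$ is $\rho$-Lipschitz in the Euclidean norm.
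\end{definition}
Rewards are noiseless unless we say otherwise, so $R_{\max}=2$. For $\rho<1$, a $\rho$-perturbed crowd game satisfies Assumption \ref{as:lip} with $C_R=1+\rho$ and Assumption \ref{as:mon}(G) with $\lambda=1-\rho$.

Fix a profile in a crowd game. Let $u_{iv}\in[-1,1]$ be the mean action of agent $i$ at state $v$ at time $1$. Let $D_{iv}$ be its expected reward there from action $+1$ minus that from action $-1$. Put
\[
g(D,u)=|D|-uD .
\]
For $|u|\le 1$ this function is nonnegative, affine in $u$, and $2$-Lipschitz and positively homogeneous in $D$. An agent at $v$ gains $g(D_{iv},u_{iv})/2$ by switching to the better action. Hence
\begin{equation}\label{eq:basic}
\NC(\bpi)\ge\frac1{2N}\sum_{i\in[N]}\sum_{v\in\V}\PP(s_1^i=v)\,g(D_{iv},u_{iv}).
\end{equation}

\paragraph{Hard fixed-point problems.}
Call $z\in[-1,1]^d$ a \emph{$\gamma$-fixed point} of $f$ if $\|f(z)-z\|_2^2\le\gamma d$.
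\begin{fact}[{\cite[Sections 3--4]{R16}; see also \cite[Sections 2.1 and 4]{BR}}]\label{fact:brouwer}
There are constants $\Lambda\ge1$ and $\gamma,c_0>0$ with the following property for all large $d$. For every randomized algorithm making at most $2^{c_0d}$ value queries, there is a map $f:[-1,1]^d\to[-1,1]^d$, $\Lambda$-Lipschitz in the Euclidean norm, for which the algorithm returns a $\gamma$-fixed point with probability at most $1/2$.
\end{fact}
The choice of cube is immaterial, dimensions can be padded, and the success probability can be any constant because one query verifies an answer. Below, $f$ always denotes such a Lipschitz map, and $\clip$ is the projection onto $[-1,1]^d$.

\begin{lemma}\label{lem:reduce}
Let $d$ be large, and associate a crowd game with each $f$. Suppose that
\begin{itemize}
\item[(i)] only $\phi$ depends on $f$, and the vector $\phi(L)$ can be evaluated with one query to $f$;
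\item[(ii)] a map independent of $f$ sends every profile with $\NC\le\epsilon$ to a $\gamma$-fixed point of $f$.
\end{itemize}
If $2M\le2^{c_0d}$, then for every learner there is an $f$ such that, with probability at least $1/2$, $\NC(\bpi^m)>\epsilon$ for all $m\le M$.
\end{lemma}
\begin{proof}
Simulate the learner. One query gives all rewards of an episode, since all agents face the same $L_1^N$. A second query tests the point decoded from the profile of that episode. Return the first point that passes, and apply Fact \ref{fact:brouwer}.
\end{proof}

\section{Lower bound under monotonicity on reachable flows}\label{sec:reach}
The empirical flow is typically at distance about $N^{-1/2}$ from $\K$. Over this distance a Lipschitz reward can lose its monotonicity completely.

\begin{theorem}\label{thm:reach}
There are absolute constants $c,C>0$ such that the following holds for $S\ge C$, $N\ge16S^2$ and $M\le2^{cS}$. For every learner there is a crowd game with $S$ states, $N$ agents, a common initial state, $C_R\le C$ and $p_{\min}\ge c/S$, on which
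\[
\PP\big(\NR(M)\ge cM/\sqrt N\big)\ge1/2 .
\]
In this game $R(L)=-L$ on all reachable flows, so Assumption \ref{as:mon}(R) holds with $\lambda=1$.
\end{theorem}
\begin{proof}
\textit{The game.} Let $d=S-3$ and $\eps=N^{-1/2}$. From the initial state, an agent moves to each decision state $j\in[d]$ with probability $1/(2d)$, and to each of two further states $w^+,w^-$ with probability $1/4$. Define
\[
x_j(L)=\sqrt N\big(L(j,+1)-L(j,-1)\big),\qquad y(L)=\sqrt N\big(L(w^+)-L(w^-)\big).
\]
At $L=L_1^N$ these are sums of independent contributions of the agents. We write $x,y$ for these sums and $x^{-i},y^{-i}$ for the sums without agent $i$.

The number $\chi=\E\min\{1,|y^{-i}|\}$ depends only on $N$. The variable $Y=y^{-i}$ is centered, with $\E Y^2\in[1/4,1/2]$ and $\E Y^4\le3(\E Y^2)^2+\E Y^2/N\le2\E Y^2$. Since $\min\{1,|Y|\}\ge Y^2-Y^4/4$, we have $1/8\le\chi\le1$. Put $\bar f=f\circ\clip$ and
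\[
\phi_j(L)=\frac{\eps}{2}\min\{1,|y(L)|\}\,\bar f_j\big(x(L)/\chi\big).
\]
Then $C_R\le1+(1+8\Lambda)/2$ and $p_{\min}=1/(4d)$. Reachable flows have $y=0$ and hence $\phi=0$. Condition (i) of Lemma \ref{lem:reduce} is clear.

\medskip\noindent\textit{The incentives.} Fix any profile, and set $z=\E x/\chi$ and $\bar D_j=\chi(\bar f_j(z)-z_j)$. With $e_j$ the $j$-th unit vector,
\[
\sqrt N D_{ij}=-\E x_j^{-i}+\frac12\sum_{a=\pm1}\E\Big[\min\{1,|y^{-i}|\}\,\bar f_j\big((x^{-i}+a\eps e_j)/\chi\big)\Big].
\]
We turn this into $\bar D_j$ in three steps and sum the errors over $j$. Replacing $\E x^{-i}$ by $\E x$ in the first term costs at most $\eps/2$. Dropping the shifts $a\eps e_j$ costs at most $8\Lambda d\eps\le2\Lambda$. Finally, $\E\|x^{-i}-\E x\|_2^2\le1/2+\eps^2/4\le1$, so replacing $x^{-i}$ by $\E x$ inside $\bar f$ costs at most $8\Lambda\sqrt d$. Therefore $\sum_j|\sqrt ND_{ij}-\bar D_j|\le11\Lambda\sqrt d$ for every $i$. With $\bar u_j=\frac1N\sum_iu_{ij}$, inequality \eqref{eq:basic} gives
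\begin{equation}\label{eq:reach}
\NC(\bpi)\ge\frac1{4d\sqrt N}\Big(\sum_jg(\bar D_j,\bar u_j)-22\Lambda\sqrt d\Big).
\end{equation}

\medskip\noindent\textit{Decoding.} We have $\bar u_j=2d\chi z_j/\sqrt N$. If $|z_j|\le1$, then $|\bar u_j|\le1/2$. If $|z_j|>1$, then $\bar u_j\bar D_j\le0$. In both cases $g(\bar D_j,\bar u_j)\ge|\bar D_j|/2$. Let $z'=\clip(z)$. Since $f_j(z')\in[-1,1]$,
\[
|\bar f_j(z)-z_j|\ge|f_j(z')-z'_j|\ge\tfrac12|f_j(z')-z_j'|^2 .
\]
The sum in \eqref{eq:reach} is thus at least $\|f(z')-z'\|_2^2/32$. Take $d$ so large that $22\Lambda/\sqrt d\le\gamma/64$. Then $\NC(\bpi)\le\gamma/(256\sqrt N)$ forces $z'$ to be a $\gamma$-fixed point, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\section{Lower bounds under global strong monotonicity}\label{sec:global}
The preceding construction violates monotonicity outside $\K$. We now keep strong monotonicity everywhere, with $C_R/\lambda$ as close to $1$ as we wish.

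\begin{theorem}\label{thm:global}
For every $\rho\in(0,1)$ there are $c,C>0$ such that the following holds for $S\ge C$, $N\ge CS$ and $M\le2^{cS}$. For every learner there is a $\rho$-perturbed crowd game with $S$ states, $N$ agents at fixed initial states and $p_{\min}\ge c/S$, on which
\[
\PP\big(\NR(M)\ge cM/N\big)\ge1/2 .
\]
In this game $R(L)=-L$ on all reachable flows.
\end{theorem}

The proof uses a number of distinct initial states proportional to $S$. For computational hardness two are enough.

\begin{theorem}\label{thm:ppad}
For every $\rho\in(0,1)$ there is $c>0$ such that, for every fixed integer $k\ge1$, the following problem is PPAD-hard. The input is a $\rho$-perturbed crowd game with explicit piecewise cubic rewards and $N\ge S^k$ agents, with $N$ written in unary, in which half of the agents start at each of two states. The task is to find a profile with $\NC\le c/(S^{28}N)$.
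\end{theorem}
As $k$ is arbitrary, no algorithm running in time polynomial in the input size reaches accuracy $\mathrm{poly}(S)N^{-1-\delta}$ for a fixed $\delta>0$, unless all of PPAD can be solved in polynomial time. We have not optimized the exponent $28$.

\subsection{Encoding a game in correlations}\label{sec:gadget}

\paragraph{Blocks.}
There are $J$ blocks. Block $b$ has two home states $o_b^+,o_b^-$ and $q$ decision states. At each home state $n$ agents start, where $N/4\le2nJ\le N$. Any other agents start and remain at one idle state. Let $I_b$ be the set of the $2n$ agents of block $b$, and let $\tau_i\in\{\pm1\}$ be the sign of the home of agent $i$. Given a parameter $\beta>0$, an agent moves to each decision state of its block with probability $\theta=\beta^2/q$, and otherwise stays at home. We require $2n\theta\ge1$ and put $\eps=(2n\theta)^{-1/2}\le1$.

\paragraph{Rewards.}
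For decision states $v$ and blocks $b$, define
\[
x_v(L)=\eps N\big(L(v,+1)-L(v,-1)\big),\quad y_b(L)=\eps N\big(L(o_b^-)-L(o_b^+)\big),\quad
\phi_v(L)=\frac{\beta}{2\eps N}\psi_v\big(x(L),y(L)\big).
\]
The map $\psi=(\psi_v)_{v\in\V}$ will be chosen later, subject to
\begin{equation}\label{eq:psi}
|\psi_v|\le\Psi,\qquad\|\psi(x,y)-\psi(x',y')\|_2\le\ell\big(\|x-x'\|_2+\|y-y'\|_2\big),\qquad 4\le\Psi\le1/\beta,\qquad\beta\ell\le1/2 .
\end{equation}
The linear maps $x(\cdot)$ and $y(\cdot)$ have Euclidean operator norms $\sqrt2\eps N$ and $2\eps N$. So $L\mapsto(a\phi_s(L))_{s,a}$ is $(1+\sqrt2)\beta\ell$-Lipschitz. Also $|\phi_v|\le1$, because $\eps N\ge1$. We therefore have a $3\beta\ell$-perturbed crowd game.

\paragraph{The hidden variable.}
Fix any profile. From now on $b$ is the block of $v$, and $x,y$ are evaluated at $L_1^N$. Because both homes start with exactly $n$ agents,
\begin{equation}\label{eq:xy}
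x_v=\eps\sum_{i\in I_b}a_1^i\,\mathbf 1\{s_1^i=v\},\qquad y_b=\eps\sum_{i\in I_b}\tau_i\,\mathbf 1\{s_1^i\ne s_0^i\}.
\end{equation}
Define
\[
z_v=\frac1{2n}\sum_{i\in I_b}\tau_iu_{iv},\qquad m_v=\E x_v,\qquad
H_v=\frac1{4\eps}\sum_{a,\tau=\pm1}\tau\,\E\psi_v(x+a\eps e_v,\,y+\tau\eps e_b).
\]
The number $z_v\in[-1,1]$ measures how differently the two origins act at $v$, and the mean flow does not determine it. The number $H_v$ is an averaged difference quotient of $\psi_v$ in $y_b$. The next lemma says that near equilibrium the actions are balanced and $z_v$ follows the sign of $H_v$. We write $\avg_v$ for the average over $\V$.

\begin{lemma}\label{lem:key}
If $\NC(\bpi)\le\beta^4/(8N)$, then $\avg_v g(H_v,z_v)\le\beta\Psi^2$ and $\avg_v m_v^2\le2\beta^2\Psi^2$.
\end{lemma}
\begin{proof}
Let $i\in I_b$, and let $x^{-i},y^{-i}$ be the sums \eqref{eq:xy} without agent $i$. Then
\[
ND_{iv}=-\frac1\eps\E x_v^{-i}+\frac\beta{2\eps}\sum_{a=\pm1}\E\psi_v(x^{-i}+a\eps e_v,\,y^{-i}+\tau_i\eps e_b).
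\]
The pairs $(x^{-i},y^{-i})$ and $(x,y)$ differ only when agent $i$ leaves home. This has probability $\beta^2$, and then each of the two vectors changes by $\eps$ in norm. Replacing one pair by the other changes the right side by at most $\theta+2\beta\ell\beta^2\le2\beta^2$. Hence
\begin{equation}\label{eq:D}
|ND_{iv}-(\Gamma_v+\tau_i\beta H_v)|\le2\beta^2,\qquad
\Gamma_v:=-\frac{m_v}\eps+\frac\beta{4\eps}\sum_{a,\tau=\pm1}\E\psi_v(x+a\eps e_v,\,y+\tau\eps e_b).
\end{equation}
Note that $|\eps\Gamma_v+m_v|\le\beta\Psi$ and $\frac1{2n}\sum_{i\in I_b}u_{iv}=\eps m_v$. Half of the signs $\tau_i$ are positive, so
\begin{align*}
\frac1{2n}\sum_{i\in I_b}g(\Gamma_v+\tau_i\beta H_v,u_{iv})
&=\max\{|\Gamma_v|,\beta|H_v|\}-\beta z_vH_v-\eps m_v\Gamma_v\\
&\ge\beta g(H_v,z_v)+m_v^2-\beta\Psi|m_v|\\
&\ge\beta g(H_v,z_v)+\tfrac12m_v^2-\tfrac12\beta^2\Psi^2 .
\end{align*}
There are $Jq$ decision states and $q\theta=\beta^2$. Thus \eqref{eq:basic} and \eqref{eq:D} give
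\[
\NC(\bpi)\ge\frac{2nJ\beta^2}{2N^2}\,\avg_v\Big(\beta g(H_v,z_v)+\tfrac12m_v^2-\tfrac12\beta^2\Psi^2-4\beta^2\Big).
\]
The prefactor is at least $\beta^2/(8N)$, so the average is at most $\beta^2$. As $\Psi\ge4$, this yields $\avg_v(\beta g(H_v,z_v)+m_v^2/2)\le\beta^2\Psi^2$. Both summands are nonnegative.
\end{proof}

The reward can also read $z_v$, as the correlation of $x_v$ with $y_b$. Write $[w]$ for the projection of a number $w$ onto $[-B,B]$. The following moment bounds are proved in Section \ref{sec:clipproof}.

\begin{lemma}\label{lem:clip}
If $13\le B\le1/\beta$, then for every profile and every $v\in\V$,
\[
\big|\E\big([x_v][y_b]\big)-z_v\big|\le q\big(|m_v|+2/B\big),\qquad \E y_b^2\le q,\qquad\PP(|y_b|>B-1)\le13q^2/B^4 .
\]
\end{lemma}

\subsection{Regret lower bound}
One block gives one noisy sample of a correlation. We average a constant number of blocks for each coordinate of the fixed-point problem.

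\begin{proof}[Proof of Theorem \ref{thm:global}]
\textit{The game.} Fix an integer $B\ge\max\{13,\,9(\Lambda+1)/\gamma,\,6/\rho\}$ and set
\[
q=1,\qquad K=B^4,\qquad\beta=B^{-4},\qquad d=\Big\lfloor\frac{S-1}{3K}\Big\rfloor,\qquad J=dK,\qquad n=\Big\lfloor\frac N{4J}\Big\rfloor .
\]
Unused states are unreachable. For $N\ge CS$ with $C$ large, the requirements on $n$ hold. At least half of the agents are idle, and $p_{\min}\ge\theta/(8J)\ge c/S$.

Index both blocks and decision states by $(j,k)\in[d]\times[K]$. The map $h(z)=(f(\clip z)-\clip z)/(\Lambda+1)$ is $1$-Lipschitz from $\mathbb R^d$ to $[-1,1]^d$. Define
\[
Z_j(x,y)=\frac1K\sum_{k}[x_{jk}][y_{jk}],\qquad\psi_{jk}(x,y)=[y_{jk}]\,h_j\big(Z(x,y)\big).
\]
For two arguments $(x,y)$ and $(x',y')$, the Cauchy--Schwarz inequality gives
\[
\sqrt K\|Z-Z'\|_2\le B\big(\|x-x'\|_2+\|y-y'\|_2\big),
\]
and we have $\|\psi-\psi'\|_2\le\|y-y'\|_2+B\sqrt K\|Z-Z'\|_2$. So \eqref{eq:psi} holds with $\Psi=B$ and $\ell=2B^2$, and $3\beta\ell=6/B^2\le\rho$. Reachable flows have $y=0$ and hence $\phi=0$. Condition (i) of Lemma \ref{lem:reduce} is clear.

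\medskip\noindent\textit{Decoding.} Suppose that $\NC(\bpi)\le\beta^4/(8N)$, and put $\bar z_j=\frac1K\sum_kz_{jk}\in[-1,1]$. We show that $\bar z$ is a $\gamma$-fixed point.

Different blocks are independent, and $[x_{jk}][y_{jk}]$ has variance at most $B^2\E y_{jk}^2\le B^2$. Splitting into variance and squared bias, and using Lemmas \ref{lem:key} and \ref{lem:clip}, we get
\begin{equation}\label{eq:Z}
\frac1d\E\|Z-\bar z\|_2^2\le\frac{B^2}K+\avg_v\big(|m_v|+2/B\big)^2\le\frac1{B^2}+4\beta^2B^2+\frac8{B^2}\le\frac{16}{B^2}.
\end{equation}

The shifts in the definition of $H_{jk}$ change $Z$ by at most $2B\eps/K$ in norm. Hence
\[
\big|H_{jk}-\E\big(w\,h_j(Z)\big)\big|\le\frac{2B^2}K=\frac2{B^2},\qquad w:=\frac{[y_{jk}+\eps]-[y_{jk}-\eps]}{2\eps}\in[0,1].
\]
We have $w=1$ unless $|y_{jk}|>B-1$, an event of probability at most $13/B^4\le1/B^2$. So $|H_{jk}-\E h_j(Z)|\le3/B^2$. Since $h$ is $1$-Lipschitz, \eqref{eq:Z} gives
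\[
\avg_{j,k}|H_{jk}-h_j(\bar z)|\le3/B^2+4/B .
\]
The function $g$ is affine in its second argument and $2$-Lipschitz in its first. By Lemma \ref{lem:key},
\[
\frac1d\sum_jg\big(h_j(\bar z),\bar z_j\big)=\avg_{j,k}g\big(h_j(\bar z),z_{jk}\big)\le\frac1{B^2}+\frac6{B^2}+\frac8B\le\frac9B .
\]
On the other hand, $|f_j|\le1$ implies
\[
g\big(h_j(\bar z),\bar z_j\big)\ge h_j(\bar z)\big(f_j(\bar z)-\bar z_j\big)=\frac{(f_j(\bar z)-\bar z_j)^2}{\Lambda+1}.
\]
Therefore $\|f(\bar z)-\bar z\|_2^2\le9(\Lambda+1)d/B\le\gamma d$. The constant $B$ depends only on $\rho$, and $d$ is proportional to $S$, so Lemma \ref{lem:reduce} gives the theorem.
\end{proof}

\subsection{Hardness with two initial states}
With a single block the reward sees only one sample of each correlation. This suffices for affine problems, because an affine map commutes with expectation.

\begin{proof}[Proof of Theorem \ref{thm:ppad}]
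By \cite[Theorem 1]{R15}, for some constant $\epsilon>0$ it is PPAD-hard to find an $\epsilon$-approximate Nash equilibrium of a polymatrix game of degree three with two actions per player and bounded payoffs. Take such a game with $q$ players, and describe the mixed action of player $v$ by its mean $z_v\in[-1,1]$. The advantage of action $+1$ over $-1$ has the form
\[
h_v(z)=W_{v0}+\sum_{w=1}^qW_{vw}z_w,\qquad W_{vv}=0,
\]
and the player gains $g(h_v(z),z_v)/2$ from a best response. Scaling payoffs by a constant, we may assume $\sum_{w=0}^q|W_{vw}|\le1$. So for a constant $\epsilon_0\in(0,1)$ it is PPAD-hard to find $z\in[-1,1]^q$ with $\max_vg(h_v(z),z_v)\le\epsilon_0$.

Use one block with $q$ decision states and no idle state, so that $S=q+2$ and $N=2n$. Set
\[
B=q\big\lceil26/\min\{\epsilon_0,\rho\}\big\rceil,\qquad\beta=B^{-7},\qquad N=4qB^{14}S^{2k},
\]
\[
\psi_v(x,y)=W_{v0}[y]+\frac12[y]^2\sum_{w=1}^qW_{vw}[x_w].
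\]
Then $\eps=1/(2S^k)$, all coefficients are rational, and the construction takes polynomial time. Each $\psi_v$ is $B^2$-Lipschitz in $y$ and in $x$. So \eqref{eq:psi} holds with $\Psi=\ell=B^3$, and $3\beta\ell\le\rho$.

Suppose that $\NC(\bpi)\le\beta^4/(8N)$. Lemma \ref{lem:key} gives, for every $v$,
\[
g(H_v,z_v)\le q\beta B^6=q/B,\qquad|m_v|\le\sqrt{2q}\,\beta B^3\le1/B .
\]
When $|y|\le B-1$, the difference quotient whose expectation is $H_v$ equals $W_{v0}+\sum_{w\ge1}W_{vw}[x_w][y]$. Both expressions are always bounded by $B^2$. Lemma \ref{lem:clip} therefore yields
\[
|H_v-h_v(z)|\le2B^2\cdot\frac{13q^2}{B^4}+\frac{3q}B\le\frac{4q}B .
\]
Thus $g(h_v(z),z_v)\le9q/B\le\epsilon_0$ for all $v$. The vector $z$ is computed directly from the profile, and $\beta^4/8\ge c/S^{28}$ with $c$ depending only on $\rho$.
\end{proof}

\begin{remark}\label{rem:iid}
Keep the rewards and transitions of either construction, but draw the initial states independently from $\mu_0$. Then the uniform policy is an exact Nash equilibrium among local Markov policies. Indeed, swapping the two homes of a block and reversing the actions at its decision states preserves the law of the other agents. It negates $x_v$, $y_b$ and $\psi_v$ for every $v$ in the block, so $D_{iv}=0$. At all other states, and at time $0$, the two actions are also equally good. What fails is \eqref{eq:xy}: the counts at the homes no longer reveal the origins of those who left.
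\end{remark}

\section{Matching regret analysis of \texttt{MF-OML}}\label{sec:upper}
We recall the unregularized algorithm of \cite{HZ}. It starts from any flow $\hat x^0$. Iteration $k\ge0$ plays a batch of $n_k$ episodes. In each of them a uniformly chosen \emph{explorer} follows the uniform policy, and all other agents follow $\pi^k=\pi_{\hat x^k}$. Let $\hat R^k\in\mathbb R^{SAT}$ be the sample means of the explorers' rewards in this batch, with $0$ at unvisited entries. Let $\hat P^k$ be the empirical kernel of all explorers so far, with a default distribution $p_0$ in unvisited rows. The update is the Euclidean projection
\[
\hat x^{k+1}=\Proj_{\K(\hat P^k)}\big(\hat x^k+\alpha\hat R^k\big).
\]
We may assume $\lambda\le1\le C_R,R_{\max}$. The symbol $\mathsf C$ stands for a fixed polynomial in $S$, $A$, $T$, $C_R$, $R_{\max}$, $1/\lambda$ and $1/p_{\min}$, which may change between occurrences. Put $\epsilon_N=N^{-1/2}$ under Assumption \ref{as:mon}(R) and $\epsilon_N=N^{-1}$ under Assumption \ref{as:mon}(G).

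\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:lip} and \ref{as:mon} hold. Run \texttt{MF-OML} with $\alpha=\lambda/(2C_RSAT)^2$ and $n_k=\lceil(1+\kappa)^k\rceil$, where $\kappa=\alpha\lambda/2$. For every $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\NR(M)\le\mathsf C\big(\sqrt{M\log(2M/\delta)}+M\epsilon_N\big).
\]
\end{theorem}

The analysis differs from that of \cite{HZ} in two places. First, we compare the algorithm with the averaged $N$-player cost
\[
G(x)=-\E R(L^N),\qquad x\in\K,
\]
where all agents follow $\pi_x$. The choice of $\pi_x$ does not matter, since states of zero mass are almost surely not visited. Second, we show that the projection is Lipschitz in the kernel, where \cite{HZ} uses a square-root bound. The two lemmas are proved in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:G}
Under Assumptions \ref{as:lip} and \ref{as:mon}, the following hold for $x,y\in\K$.
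\begin{itemize}
\item[(a)] $\|G(x)-G(y)\|_\infty\le2C_R\|x-y\|_1$.
\item[(b)] $\langle G(x)-G(y),x-y\rangle\ge\lambda\|x-y\|_2^2-\sigma\|x-y\|_1$, where $\sigma=2C_R\sqrt{SA/N}$ in case (R) and $\sigma=8C_RT/N$ in case (G).
\item[(c)] If all agents but at most one follow $\pi_x$, then $\NC\le\max_{y\in\K}\langle G(x),x-y\rangle+(8C_R+2R_{\max})T/N$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:proj}
Let corresponding rows of two kernels $P,P'$ differ by at most $\zeta$ in $\ell_1$. Then the flows of any policy under $P$ and $P'$ differ by at most $T^2\zeta$ in $\ell_1$. Moreover, for all $w\in\mathbb R^{SAT}$,
\[
\|\Proj_{\K(P)}w-\Proj_{\K(P')}w\|_2\le3\sqrt{SAT}\,T^2(1+\|w\|_\infty)\,\zeta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call $(t,s,a)$ \emph{live} if the uniform policy visits it with positive probability. No policy visits any other entry. As in \cite{HZ}, we reset the other rows of $P$ to $p_0$, which changes neither the game nor $\K$. Let $x^k=L^{\pi^k}$, $\iota=\log(8S^2ATM/\delta)$ and $\eta_k=\sqrt\iota\,(1+\kappa)^{-k/2}$.

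\medskip\noindent\textit{Estimation errors.} Given the past, the episodes of batch $k$ are i.i.d. If $n_k\ge8\iota/p_{\min}$, the Chernoff bound shows that a live entry is visited at least $p_{\min}n_k/2$ times, except with probability $e^{-\iota}$. Given which episodes visit it, the observed rewards are independent. Their mean is within $2C_R/N$ of the corresponding entry of $-G(x^k)$, because only the explorer departs from $\pi^k$. The explorers' state-action trajectories are i.i.d.\ across all batches, so the same conditioning applies to the transitions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, for all $k<M$ and all live entries,
\begin{equation}\label{eq:est}
|\hat R^k_{t,s,a}+G(x^k)_{t,s,a}|\le\mathsf C\eta_k+2C_R/N,\qquad\|\hat P_t^k(\cdot|s,a)-P_t(\cdot|s,a)\|_1\le\mathsf C\eta_k .
\end{equation}
For $n_k<8\iota/p_{\min}$ these bounds are trivial. The remaining rows of $\hat P^k$ and $P$ agree. We work on this event.

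\medskip\noindent\textit{Contraction.} Let $F(x)=\Proj_\K(x-\alpha G(x))$. For $k\geq1$, $\hat x^k$ is the flow of $\pi^k$ under $\hat P^{k-1}$. So Lemma \ref{lem:proj} gives $\|x^k-\hat x^k\|_2\le\mathsf C\eta_k$, which is trivial for $k=0$. The map $\Proj_\K$ is nonexpansive and depends only on live entries. Hence \eqref{eq:est} and Lemma \ref{lem:proj} give
\[
\|x^{k+1}-F(x^k)\|_2\le\mathsf C(\eta_k+1/N).
\]
By Brouwer's theorem $F$ has a fixed point $x^\star$. Put $r_k=\|x^k-x^\star\|_2$. By Lemma \ref{lem:G}(a), $G$ is $2C_RSAT$-Lipschitz in the Euclidean norm. With Lemma \ref{lem:G}(b) and the choice of $\alpha$,
\[
\|F(x^k)-x^\star\|_2^2\le(1-2\kappa)r_k^2+2\alpha\sigma\sqrt{SAT}\,r_k\le\big((1-\kappa)r_k+2\alpha\sigma\sqrt{SAT}\big)^2 .
\]
Thus $r_{k+1}\le(1-\kappa)r_k+\mathsf C(\eta_k+\epsilon_N)$. Since $r_0\le2T$ and $(1-\kappa)\sqrt{1+\kappa}\le1-\kappa/2$, summing geometric series gives $r_k\le\mathsf C(\eta_k+\epsilon_N)$.

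\medskip\noindent\textit{Regret.} The function $x\mapsto\max_{y\in\K}\langle G(x),x-y\rangle$ is $\mathsf C$-Lipschitz and vanishes at $x^\star$. By Lemma \ref{lem:G}(c), each episode of batch $k$ has $\NC\le\mathsf C(\eta_k+\epsilon_N)$. If episode $m$ lies in batch $k$, then $m\le\sum_{j\le k}n_j\le4(1+\kappa)^k/\kappa$, so $\eta_k\le2\sqrt{\iota/(\kappa m)}$. Summing over $m\le M$ proves the theorem.
\end{proof}

The term $\sqrt M$ is necessary by the usual two-point argument, given in Section \ref{sec:twopoint}.

\begin{proposition}\label{prop:sqrt}
If $N\ge8\sqrt M$, every single-trajectory learner has $\E\,\NR(M)\ge\sqrt M/22$ on some $0$-perturbed crowd game with one reachable state and random rewards in $[-2,2]$.
\end{proposition}

\begin{corollary}\label{cor:minimax}
There are absolute constants $c,C>0$ with the following property. Let $S\ge C$, $N\ge16S^2$ and $M\le2^{cS}$. Consider the games with $A=T=2$, $C_R\le C$, $R_{\max}\le2$ and $p_{\min}\ge c/S$ that satisfy a given version of Assumption \ref{as:mon} with $\lambda=1/2$. The minimax expected regret of single-trajectory learners on this class lies between
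\[
c\big(\sqrt M+M\epsilon_N\big)\qquad\text{and}\qquad\mathrm{poly}(S)\big(\sqrt{M\log(2M)}+M\epsilon_N\big).
\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem \ref{thm:upper} with $\delta=1/(2M)$. Theorem \ref{thm:reach}, or Theorem \ref{thm:global} with $\rho=1/2$, gives a lower bound of order $M\epsilon_N$. If $N<8\sqrt M$, then $M\epsilon_N\ge\sqrt M/8$. Otherwise Proposition \ref{prop:sqrt} supplies the term $\sqrt M$.
\end{proof}

\begin{remark}
The condition $M\le2^{cS}$ allows $S$ of order $\log M$, and then the two bounds in Corollary \ref{cor:minimax} agree up to logarithms. Taking also $M$ to be a large power of $N$ shows that no learner has regret $\mathrm{poly}(S,N)M^{1-\delta}+\mathrm{poly}(S)M\epsilon_NN^{-\delta}$ for a fixed $\delta>0$. So a learning phase of length polynomial in $N$ does not help.
\end{remark}

\section{Additional technical proofs}\label{sec:proofs}

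\subsection{Proof of Lemma \ref{lem:clip}}\label{sec:clipproof}
\begin{proof}
Write $x=x_v$, $y=y_b$ and $\tilde x=x-m_v$. By \eqref{eq:xy} and independence of the agents, $\E y=0$, $\E\tilde x^2\le1$, $\E y^2\le q$ and
\[
\E(\tilde xy)=\eps^2\sum_{i\in I_b}\tau_iu_{iv}\,\theta(1-q\theta)=(1-\beta^2)z_v .
\]
Both $\tilde x$ and $y$ are sums of independent centered terms bounded by $2\eps\le2$. Such a sum, of variance $s^2$, has fourth moment at most $3s^4+4s^2$. So $\E\tilde x^4\le9$ and $\E y^4\le9q^2$. Markov's inequality gives $\PP(|y|>B-1)\le9q^2/(B-1)^4\le13q^2/B^4$.

Next, $|w-[w]|=(|w|-B)_+\le w^2/(4B)$. In the $L^2$ norm this gives $\|[x]-\tilde x\|\le|m_v|+3/(4B)$ and $\|[y]-y\|\le3q/(4B)$. Apply the Cauchy--Schwarz inequality to $[x][y]-\tilde xy=([x]-\tilde x)[y]+\tilde x([y]-y)$ to get
\[
\big|\E([x][y])-z_v\big|\le\sqrt q\Big(|m_v|+\frac3{4B}\Big)+\frac{3q}{4B}+\beta^2\le q\Big(|m_v|+\frac2B\Big).\qedhere
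\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:G}}
\begin{proof}
Couple the trajectories of each agent under $\pi_x$ and $\pi_y$, independently across agents. Until the two trajectories first differ, couple the actions maximally and use the same transitions. Let $\xi_i,\xi_i'\in\{0,1\}^{SAT}$ be their indicator vectors. The averages $X=\frac1N\sum_i\xi_i$ and $Y=\frac1N\sum_i\xi_i'$ have means $x$ and $y$. A union bound over the place of first disagreement gives
\begin{equation}\label{eq:couple}
\frac1N\sum_i\PP(\xi_i\ne\xi_i')\le\frac12\sum_{t,s}x_t(s)\|\pi_{x,t}(\cdot|s)-\pi_{y,t}(\cdot|s)\|_1\le\|x-y\|_1 .
\end{equation}
The last step uses $x_t(s)(\pi_{x,t}-\pi_{y,t})(\cdot|s)=x_t(s,\cdot)-y_t(s,\cdot)+(y_t(s)-x_t(s))\pi_{y,t}(\cdot|s)$. Hence $\E\|X_t-Y_t\|_1\le2\|x-y\|_1$, which proves (a).

In case (R), independence gives $\E\|X_t-x_t\|_1\le\sqrt{SA/N}$. So $\|G+R\|_\infty\le C_R\sqrt{SA/N}$ on $\K$, and (b) follows.

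In case (G) we apply monotonicity to the empirical flows, and decouple by the standard device of resampling one agent. Let $W=R(Y)-R(X)$. Let $W^i$ be the same vector after $(\xi_i,\xi_i')$ is replaced by an independent copy. Then $W^i$ is independent of $(\xi_i,\xi_i')$, has mean $G(x)-G(y)$, and satisfies $\|W^i-W\|_\infty\le4C_R/N$. Using $\|\xi_i-\xi_i'\|_1\le2T\mathbf 1\{\xi_i\neq\xi_i'\}$ and \eqref{eq:couple},
\[
\langle G(x)-G(y),x-y\rangle=\frac1N\sum_i\E\langle W^i,\xi_i-\xi_i'\rangle\ge\E\langle W,X-Y\rangle-\frac{8C_RT}N\|x-y\|_1 .
\]
By (G) and Jensen's inequality, $\E\langle W,X-Y\rangle\ge\lambda\E\|X-Y\|_2^2\ge\lambda\|x-y\|_2^2$. This proves (b).

For (c), let agent $i$ use any policy $\pi'$, and let $x^{i,\pi'}$ be its occupation measure. Conditionally on its trajectory, the population can be coupled with one in which everyone follows $\pi_x$ so that at most two agents differ. Its value is therefore within $4C_RT/N$ of $-\langle G(x),x^{i,\pi'}\rangle$. So an agent following $\pi_x$ can gain at most
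\[
\max_{\pi'}\langle G(x),x^{i,\pi_x}-x^{i,\pi'}\rangle+8C_RT/N,
\]
and the exceptional agent can gain at most $2R_{\max}T$. These maxima are nonnegative. By dynamic programming one policy attains them for all initial states, so their average over $i\in[N]$ is $\max_{y\in\K}\langle G(x),x-y\rangle$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:proj}}
\begin{proof}
The $\ell_1$ distance between the two flows of a policy is zero at time $0$ and grows by at most $\zeta$ per step. This gives the first claim, which also appears in \cite{HZ}.

Let $x,x'$ be the two projections. Put $e=\|x-x'\|_2$, $r=w-x$, $r'=w-x'$ and $U=1+\|w\|_\infty$. The optimality condition of the projection says that $x$ maximizes $\langle r,\cdot\rangle$ over $\K(P)$. So $x$ is optimal for the Markov decision process with kernel $P$ and reward $r$. Let $V_t$ be its optimal value functions, with $V_T=0$, and define $V_t'$ likewise from $P'$ and $r'$. Backward induction gives
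\[
\|V_t\|_\infty,\ \|V'_t\|_\infty\le TU,\qquad\|V_t-V_t'\|_\infty\le T(e+TU\zeta).
\]
Write $\Delta_t=P_t'-P_t$. Multiply the Bellman inequality $r_t(s,a)\le V_t(s)-(P_tV_{t+1})(s,a)$ by $x_t'(s,a)$ and sum. The flow equations of $x'$ and the identity $\langle\mu_0,V_0\rangle=\langle r,x\rangle$ give the first inequality below, and the second follows by symmetry:
\[
\langle r,x'-x\rangle\le\sum_t\langle x_t',\Delta_tV_{t+1}\rangle,\qquad\langle r',x-x'\rangle\le-\sum_t\langle x_t,\Delta_tV'_{t+1}\rangle .
\]
Add them and use $r-r'=x'-x$:
\[
e^2\le\sum_t\langle x_t'-x_t,\Delta_tV_{t+1}\rangle+\sum_t\langle x_t,\Delta_t(V_{t+1}-V'_{t+1})\rangle\le\sqrt{SAT}\,TU\zeta e+T^2\zeta(e+TU\zeta).
\]
With $a=\sqrt{SAT}\,T^2U\zeta$ this implies $e^2\le2ae+a^2$, so $e\le3a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sqrt}}\label{sec:twopoint}
\begin{proof}
Let $\Delta=1/(4\sqrt M)$. For $\omega\in\{\pm1\}$, keep all agents at one decision state and let $\phi\equiv\omega\Delta$ there. Rewards at time $1$ take the values $\pm2$, with the prescribed mean. Let $\bar u$ be the average of the agents' mean actions at time $1$. Every agent's incentive is within $1/N$ of $D=2\omega\Delta-\bar u$. If $\omega\bar u\le0$, then $g(D,\bar u)\ge2\Delta$, and \eqref{eq:basic} gives $\NC\ge\Delta-1/N\ge\Delta/2$.

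Given the past, only the observed reward at time $1$ has a law that depends on $\omega$. Its two Bernoulli parameters lie in $[3/16,9/16]$ and differ by $\Delta/2$, so the Kullback--Leibler divergence per episode is at most $2\Delta^2$. By the chain rule and Pinsker's inequality, the two laws of the whole history are within $1/4$ in total variation. For a uniformly random $\omega$, each episode therefore has $\omega\bar u\le0$ with probability at least $3/8$. For one of the two signs the expected regret is at least $3M\Delta/16\ge\sqrt M/22$.
\end{proof}

\end{document}
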